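# Collision Cascades: The Exact Order of Fisher Degeneracy and the Price of Depth for Deep Neural MORL

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for actor–critic multi-objective reinforcement learning (MORL) turn a small policy gradient into a small Pareto gap by inverting the actor's Fisher information matrix. For a deep sigmoid actor, this matrix becomes singular when hidden units merge, and the recent SWEEP analysis replaces it by a damped version. We determine how fast it degenerates. For width $w\ge2$ and depth $D$, the smallest Fisher eigenvalue at distance $\delta$ from the singular set is at least $c\,\delta^{\kappa}$, where

$$\kappa=(4w-2)\big(1+(w-1)+\dots+(w-1)^{D-1}\big).$$

The bound is uniform on compact sets of networks with no constant hidden unit, and the exponent is attained for every $w$ and $D$. For $w\ge3$, the eigenvalue can be doubly exponentially small in the depth, even with bounded weights and $\delta$ bounded away from zero. We deduce that $\delta^\kappa$ is the sharp scale below which damping is harmless. We also show that $\delta^{-\kappa/2}$ is the sharp factor converting the smoothed weighted-Chebyshev gradient into a Pareto gap.

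## 1 Introduction

**1) Background and Motivations.** A standard route to global convergence of policy gradient methods assumes Fisher non-degeneracy (FND), meaning that the policy's Fisher matrix $F(\theta)$ is uniformly positive definite (Liu et al., 2020; Ding et al., 2022). The SWEEP paper (Anonymous, 2027) studies MORL with deep networks and points out that FND fails for them. It then makes three choices:

1. It measures compatible approximation error with $F(\theta)+\sigma I$ in place of $F(\theta)$.
2. It analyzes sigmoid networks, because the scaling symmetry of ReLU creates null directions.
3. It treats $\sigma$ and the approximation error as constants, and reads its final bound as favoring depth.

These choices interact. A sigmoid network has no scaling symmetry, but $F(\theta)$ still loses rank when two hidden units coincide. Near such a parameter, the amount of damping that can be tolerated depends on how quickly the eigenvalues vanish, and that speed may depend on the depth. We therefore ask:

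> **(Q):** How small can the Fisher matrix of a sigmoid actor of width $w$ and depth $D$ be at distance $\delta$ from a singular parameter, and what does this cost in a guarantee of Pareto optimality?

**2) Technical Challenges.** Three obstacles separate this question from the one-layer case.

- **Close functions can have distant weights.** A layer of nearly equal units can compute a high-order finite difference. The next layer can then contain units that are much closer as functions than as weight vectors.
- **Different scales might cancel.** Near a collision, derivatives of the sigmoid of all orders appear, with coefficients that depend on the state. Linear independence over $\mathbb R$ does not exclude cancellation among them.
- **Sharp one-layer bounds do not compose sharply.** Applying Hermite interpolation to each layer in turn gives too large an exponent. One must show that consecutive layers cannot all be in their worst case.

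**3) Main Contributions.**

1. **The exact exponent.** We prove $\lambda_{\min}(F(\theta))\ge c\,\delta^\kappa$ on compact sets of networks with no constant hidden unit (Theorem 1). Arbitrary simultaneous collisions are allowed, at different scales and in all layers.
2. **A matching construction.** An explicit family, the *collision cascade*, attains $\kappa$ (Theorem 2). One member has weights bounded by $2$ and $\delta\ge\frac12w^{-3/2}$, yet has a Fisher eigenvalue at most $2^{-\kappa}$.
3. **Sharp consequences for MORL.** We bound the Pareto gap by the smoothed weighted-Chebyshev gradient, and we bound the error introduced by damping. A two-objective example attains both exponents (Theorem 3).

## 2 Related Work

**1) Fisher Non-Degeneracy in Policy Optimization.** FND and compatible approximation together give gradient domination (Liu et al., 2020; Ding et al., 2022). A recent preprint (arXiv:2612.38297) shows that imposing the resulting inequality on the whole parameter space forces every policy to lie within the bias floor. This motivates constants that depend on the parameter, which is what we compute.

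**2) Singularities of Sigmoid Networks.** Fukumizu (1996) characterized the parameters with positive definite Fisher matrix for one hidden layer. Fefferman (1994) and Vlačić & Bölcskei (2021) proved identifiability theorems for deep networks by studying complex poles.

The closest work is Grohs & Trödler (2026). They extend Fukumizu's characterization to all depths and prove stable sampling on compact sets of *regular* parameters. Our compact sets may meet the singular set, and our result is the sharp rate of degeneration there.

Singular learning theory (Watanabe, 2009) studies related invariants, and Shirodkar (2026) relates directional Fisher decay to the vanishing order of the KL divergence. To our knowledge, the worst-case order had not been determined in terms of width and depth.

**3) Colliding Components in Shallow Models.** The exponent $2w-1$ for $w$ colliding atoms is familiar from mixture estimation (Heinrich & Kahn, 2018; Wu & Yang, 2020) and super-resolution (Batenkov et al., 2021). Its double is our $\kappa$ at $D=1$, and we borrow the interpolation argument from that literature. Building derivatives of an activation from finite differences of units is also classical; see, for example, Petersen et al. (2021). Appendix A tabulates the comparison.

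## 3 Sigmoid Actors in MORL: A Primer

### 3.1 The MORL Problem

States are points of the unit sphere $\mathcal S\subset\mathbb R^d$, with $d\ge2$. The actions are $0,\dots,k$, with $k\ge1$. There are $m$ rewards with values in $[0,1]$, a transition kernel $\mathbb P$, a discount $\gamma\in(0,1)$ and an initial state $s_0$.

Let $J_i$ be the discounted return of objective $i$, and let $\mathrm{Adv}_i$ be its advantage function under $\pi_\theta$. Let $\nu_\pi$ be the normalized discounted state–action occupancy of a policy $\pi$. This is the stationary law under SWEEP's restart kernel. Write $\nu_\theta=\nu_{\pi_\theta}$ and $\psi=\nabla_\theta\log\pi_\theta$. The policy gradient theorem and the performance difference lemma (Kakade & Langford, 2002) state that

$$(1-\gamma)\nabla J_i(\theta)=\mathbb E_{\nu_\theta}[\mathrm{Adv}_i\,\psi],\qquad (1-\gamma)\big(J_i(\pi)-J_i(\theta)\big)=\mathbb E_{\nu_\pi}[\mathrm{Adv}_i].\tag{1}$$

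For a positive preference vector $p$ and upper bounds $J_i^{\rm ub}$ on the returns, the smoothed weighted-Chebyshev objective (Lin et al., 2024) is

$$G_\mu(\theta\mid p)=\mu\log\sum_{i=1}^m\exp\frac{p_i(J_i^{\rm ub}-J_i(\theta))}{\mu}.$$

We measure the Pareto gap against all policies:

$$\mathrm{Gap}(\theta)=\sup_\pi\min_i\big(J_i(\pi)-J_i(\theta)\big).$$

### 3.2 The Deep Sigmoid Actor

Let $\varphi(u)=1/(1+e^{-u})$. The actor has $D\ge1$ hidden layers of width $w\ge2$:

$$h^0=x,\qquad u^\ell=W^\ell h^{\ell-1}+b^\ell\quad(1\le\ell\le D+1),\qquad h^\ell=\varphi(u^\ell)\quad(1\le\ell\le D).$$

Its output is $f=u^{D+1}\in\mathbb R^k$, and $\pi_\theta(a\mid x)\propto e^{f_a(x)}$ with $f_0=0$. The vector $\theta$ collects all weights and biases. The Fisher matrix is $F(\theta)=\mathbb E_{\nu_\theta}[\psi\psi^\top]$.

We use two approximation errors:

$$\varepsilon(\theta)=\max_i\min_\omega\|\mathrm{Adv}_i-\omega^\top\psi\|_\infty,$$

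$$\epsilon_{\rm bias}(\theta,\sigma)=\max_i\mathbb E_{\nu_{\pi_i^*}}\Big(\mathrm{Adv}_i-(1-\gamma)\psi^\top(F+\sigma I)^{-1}\nabla J_i\Big)^2.$$

Here $\pi_i^*$ is optimal for objective $i$. The second error is the quantity bounded in Assumption 5 of the SWEEP paper.

### 3.3 Distance to the Singular Set

**Definition 1 (Margin).** The margin $\delta(\theta)$ is the minimum, over hidden layers $\ell$, units $i\ne j$ and both signs, of

$$\|W^\ell_{j\cdot}\|,\qquad\|W^{\ell+1}_{\cdot j}\|,\qquad\|(W^\ell_{i\cdot},b^\ell_i)\pm(W^\ell_{j\cdot},b^\ell_j)\|.$$

The set $\{\delta=0\}$ is the classical set of reducible networks, on which the parametrization loses rank. Up to a factor $\sqrt2$, the margin is the Euclidean distance to this set.

**Definition 2 (Active Parameter).** A parameter is *active* if no hidden pre-activation $u^\ell_j$ is constant on $\mathcal S$.

Active parameters form an open set, which contains $\{\delta>0\}$ by Lemma 1 below. An active network may have any number of coinciding units. It may also have units whose outgoing weights vanish.

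Finally, set

$$\Delta_0=0,\qquad\Delta_{\ell+1}=1+(w-1)\Delta_\ell,\qquad\kappa=(4w-2)\Delta_D.$$

## 4 The Collision Cascade

**1) Construction Overview.** The pre-activations of each layer form an arithmetic progression. The next layer takes the finite difference of order $w-1$ of their outputs and uses it as the spacing of its own progression. Each layer thus raises the spacing to the power $w-1$, while the weight vectors stay polynomially separated.

**2) The Hidden Layers.** Number the units $j=0,\dots,w-1$, and let $\beta_j=2^{1-w}(-1)^{w-1-j}\binom{w-1}{j}$. For $\eta\in[0,1]$ and $1\le\ell<D$, define

$$g_1=\frac\eta w\,x_1,\qquad u_j^1=x_1+jg_1,$$

$$g_{\ell+1}=\frac\eta w\sum_i\beta_ih_i^\ell,\qquad u_j^{\ell+1}=\frac1w\sum_ih_i^\ell+jg_{\ell+1}.\tag{2}$$

**3) The Output Layer.** Set $f_1=\sum_jh_j^D$, and set the other logits to zero. Call the resulting parameter $\theta_\eta$. It has no biases, and all its weights are bounded by $2$.

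The last spacing $g_D$ is $O(\eta^{\Delta_D})$. Moving the last hidden layer and the output weights together produces a finite difference of order $2w-1$. This changes the logits by $O(\eta^{(2w-1)\Delta_D})$, and squaring gives the exponent $\kappa$.

## 5 Theoretical Degeneracy Analysis

We need one assumption, which says that the actor sees a continuum of states.

**Assumption 1 (State Coverage).** For every compact set $\mathcal K$ of parameters, there is a nonzero absolutely continuous measure $\nu_0$ on $\mathcal S$ such that the state marginal of $\nu_\theta$ is at least $\nu_0$ for all $\theta\in\mathcal K$.

It suffices that $\mathbb P(\cdot\mid s_0,a)$ has a density for one action $a$. Indeed, the state marginal is at least $\gamma(1-\gamma)\pi_\theta(a\mid s_0)\,\mathbb P(\cdot\mid s_0,a)$.

**Theorem 1 (Order of Fisher Degeneracy).** *Under Assumption 1, for every compact set $\mathcal K$ of active parameters there is $c>0$ such that*

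$$\lambda_{\min}(F(\theta))\ge c\,\delta(\theta)^\kappa\qquad\text{for all }\theta\in\mathcal K.$$

*The constant depends only on the architecture, $\mathcal K$ and $\nu_0$.*

**Theorem 2 (Sharpness).** *The parameters $\theta_\eta$, $\eta\in[0,1]$, form a compact set of active parameters. In every MORL problem of Section 3.1,*

$$\eta\,w^{-3/2}\le\delta(\theta_\eta)\le\eta/w,\qquad\lambda_{\min}(F(\theta_\eta))\le\eta^\kappa.$$

*Hence $\kappa$ is the smallest exponent for which Theorem 1 holds.*

For $w=2$, the exponent is $6D$. For $w\ge3$, it grows exponentially with the depth. At $w=256$ and $D=2$, it is already $261{,}632$.

The proof of Theorem 1 follows a perturbation backward through the network. Two observations make it exact. First, weights do not depend on the state, so the most strongly amplified part of a unit's perturbation can be absorbed by its own incoming weights. Second, a layer can pass an amplified collision upward only if it sends two independent signals. Each observation saves one power of the spacing per layer, and the remaining losses telescope.

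**Theorem 3 (Pareto Gap and Damping).**

*(a) Under the hypotheses of Theorem 1, there is $C$, depending only on the architecture, $\mathcal K$ and $\nu_0$, with the following property. For every $\theta\in\mathcal K$ with $\delta=\delta(\theta)>0$, every positive $p$, and all $\mu,\sigma>0$,*

$$\mathrm{Gap}(\theta)\le C\left(\frac{\varepsilon(\theta)}{1-\gamma}+\frac{\|\nabla G_\mu(\theta\mid p)\|}{\delta^{\kappa/2}\,\min_ip_i}\right),$$

$$\Big|\sqrt{\epsilon_{\rm bias}(\theta,\sigma)}-\sqrt{\epsilon_{\rm bias}(\theta,0)}\Big|\le\frac{C\sigma}{(1-\gamma)\,\delta^{\kappa}}.$$

*(b) Both exponents are sharp. With two actions, there are a kernel satisfying Assumption 1 and a constant $c>0$ such that the following holds for all small $\eta>0$. There are two rewards for which, at $p=(\frac12,\frac12)$, $J_i^{\rm ub}=1/(1-\gamma)$ and every $\mu$,*

$$\varepsilon(\theta_\eta)=\epsilon_{\rm bias}(\theta_\eta,0)=0,\qquad\mathrm{Gap}(\theta_\eta)\ge c,\qquad\|\nabla G_\mu(\theta_\eta\mid p)\|\le\frac{\eta^{\kappa/2}}{1-\gamma},$$

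*and $\epsilon_{\rm bias}(\theta_\eta,\sigma)\ge c$ for every $\sigma\ge\eta^\kappa$.*

Part (a) needs neither a Polyak–Łojasiewicz condition nor a distribution mismatch coefficient. Part (b) shows that damping can be responsible for the entire approximation error. Three remarks delimit these results.

**Remark 1 (Constant Units).** Activity cannot be dropped from Theorem 1. Take $D=1$, $u_j=j+tx_1$ for $j=1,\dots,w$, and unit output weights, so that $\delta=t$ for small $t>0$. With $y=tx_1$, the $2w+1$ functions $1$, $\varphi(j+y)$ and $\varphi'(j+y)$ are parameter derivatives of the output. Some fixed nonzero combination of them is $O(y^{2w})$. For $k=1$ this gives $\lambda_{\min}=O(\delta^{4w})$, whereas $\kappa=4w-2$. We do not determine the exponent near constant units.

**Remark 2 (Frozen Parameters).** The network displayed in the SWEEP paper has no biases, a frozen scalar readout, and a first layer of the form $W^{(1)}A$ with $A$ frozen. Its parameters map affinely into ours. Theorem 1 therefore applies on the orthogonal complement of the trivial null directions $\{\dot W^{(1)}A=0\}$.

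Suppose that $D\ge2$, that $A$ has rank $d$, and that the readout weights are nonzero. The cascade then gives an exponent of at least $2w\Delta_D-2\ge\kappa/2$ (Appendix C). For this variant, we determine the exponent within a factor of two.

**Remark 3 (Scope).** The constant in Theorem 1 comes from compactness and is not explicit. The exponents describe the worst case over parameters. We make no claim that a particular training run visits the cascade.

## 6 Conclusion

We determined the exact worst-case order at which the Fisher matrix of a deep sigmoid actor degenerates when units merge or lose their outgoing weights, provided no unit becomes constant. At fixed depth the order is polynomial in the width, and at any width of at least three it is exponential in the depth. It fixes both the safe scale of Fisher damping and the factor converting a Chebyshev gradient into a Pareto gap. Comparisons of architectures based on worst-case convergence bounds should therefore account for how these constants depend on depth.

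## References

Anonymous. SWEEP: Achieving global convergence and enabling Pareto front exploration for deep neural MORL. Submitted to ICLR, 2027.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

D. Batenkov, G. Goldman, and Y. Yomdin. Super-resolution of near-colliding point sources. *Information and Inference*, 10(2), 2021.

*Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization.* arXiv:2612.38297, 2026.

Y. Ding, J. Zhang, and J. Lavaei. On the global optimum convergence of momentum-based policy gradient. In *AISTATS*, 2022.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3), 1994.

K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 9(5):871–879, 1996.

Q. Gendron and G. Tahar. Isoresidual fibration and resonance arrangements. *Letters in Mathematical Physics*, 112, 2022.

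P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46(6A), 2018.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang, and Q. Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. In *ICML*, 2024.

Y. Liu, K. Zhang, T. Başar, and W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. In *NeurIPS*, 2020.

S. Łojasiewicz. *Ensembles semi-analytiques.* IHES lecture notes, 1965.

P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics*, 21, 2021.

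T. P. Shirodkar. Dead directions: Geometric singular learning. arXiv:2606.05957, 2026.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4), 2020.

# Appendix

## A Comparison with Earlier Results

| Work | Model | Conclusion |
|---|---|---|
| Fukumizu (1996) | One hidden layer | Location of the singular set |
| Heinrich & Kahn (2018); Batenkov et al. (2021) | $w$ colliding atoms | Sharp stability exponent $2w-1$ |
| Vlačić & Bölcskei (2021) | Any depth | Identifiability |
| Grohs & Trödler (2026) | Any depth | Location of the singular set, and stability away from it |
| **This work** | **Any depth** | **Sharp Fisher exponent $(4w-2)\Delta_D$ over active parameters** |

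## B Theoretical Proof of Theorem 1

We use two classical results.

**Fact 1 (Ax, 1971, Theorem 3).** Let $\mathcal M$ be a field of characteristic zero with a family of derivations whose common field of constants is $C$. Suppose that $y_1,\dots,y_n\in\mathcal M$ are linearly independent over $\mathbb Q$ modulo $C$. Suppose also that nonzero $z_1,\dots,z_n\in\mathcal M$ satisfy $\partial z_i=z_i\,\partial y_i$ for every derivation $\partial$ in the family. Then

$$\operatorname{trdeg}_CC(y,z)\ge n+\operatorname{rank}(\partial y_i)_{\partial,i}.$$

**Fact 2 (Curve Selection; Łojasiewicz, 1965).** Let $\mathcal B\subset\mathbb R^n$ be defined by finitely many real-analytic equations and inequalities, and let $z_0$ lie in its closure. There is a curve $z(t)$, analytic near $0$, with $z(0)=z_0$ and $z(t)\in\mathcal B$ for all small $t>0$.

From now on, $\mathcal M$ is the fraction field of the real-analytic functions on $\mathcal S$. The derivations are the rotation fields $x_i\partial_j-x_j\partial_i$, whose field of constants is $\mathbb R$.

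A dot denotes the derivative with respect to $\theta$ in a direction $\xi=(\dot W^\ell,\dot b^\ell)_\ell$. Thus

$$\dot u_r^{\ell+1}=\dot b_r^{\ell+1}+\sum_j\Big(\dot W_{rj}^{\ell+1}\varphi(u_j^\ell)+W_{rj}^{\ell+1}\,\dot u_j^\ell\,\varphi'(u_j^\ell)\Big).\tag{3}$$

The proof has five steps. Step A proves an independence statement. Steps B–D bound the vanishing order of $\dot f$ along analytic curves. Step E turns this into a uniform inequality.

### Step A. Establish Independence over the Lower Layers

Fix a parameter, and let $K_\ell=\mathbb R(x,h^1,\dots,h^\ell)\subset\mathcal M$.

**Lemma 1.** *Let $U_1,\dots,U_q$ be the distinct nonconstant pre-activations of hidden layer $\ell$, taken up to sign. Then $1$ and the functions $\varphi^{(n)}(U_j)$, for $n\ge0$ and $j\le q$, are linearly independent over $K_{\ell-1}$. In particular, a parameter with positive margin is active.*

*Proof.* **Algebraic independence.** Let $Y$ be the $\mathbb Q$-span of $\mathbb R$, the coordinates and all hidden pre-activations. Let $y_1,\dots,y_n$ be a basis of $Y$ modulo $\mathbb R$.

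Every hidden output is algebraic over $\mathbb R(e^y)$, so every $y_i$ is algebraic over $\mathbb R(x,e^y)$. The rank in Fact 1 is $d-1$, which is also the transcendence degree of $\mathbb R(x)$. Hence the $e^{y_i}$ are algebraically independent over $\mathbb R(x)$. The same holds for any family in $Y$ that is $\mathbb Q$-independent modulo $\mathbb R$, since it extends to a basis.

We now use induction on $\ell$. Modulo constants, choose a $\mathbb Z$-basis $y_1,\dots,y_r$ of the group generated by the $U_j$. Choose also a $\mathbb Q$-basis $y'$ of the span of the pre-activations in layers below $\ell$.

These two families are jointly independent modulo $\mathbb R$. This is clear for $\ell=1$. For $\ell\ge2$, a relation would equate an affine function of $h^{\ell-1}$ with an element of $K_{\ell-2}$. By the induction hypothesis, that affine function is constant, so the relation is trivial.

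The field $K_{\ell-1}$ is algebraic over $\mathbb R(x,e^{y'})$. Therefore the $T_i=e^{y_i}$ are algebraically independent over $K_{\ell-1}$. We have $e^{U_j}=\rho_jT^{n_j}$, with $\rho_j>0$ and $n_j\in\mathbb Z^r\setminus\{0\}$.

**Separation of poles.** Since $\varphi'=\varphi(1-\varphi)$, the derivative $\varphi^{(n)}$ is a polynomial of degree $n+1$ in $\varphi$. A nontrivial linear relation would therefore read

$$\sum_jP_j(\varphi(U_j))=0,\qquad P_j\in K_{\ell-1}[X],$$

with at least one $P_j$ nonconstant.

Choose an integer vector $\alpha$ that is orthogonal to no nonzero vector of the form $n_j$ or $n_i\pm n_j$. Using $\varphi(-U)=1-\varphi(U)$, change signs so that every $N_j=\alpha\cdot n_j$ is positive. Substituting $T_i=Z^{\alpha_i}$ turns $\varphi(U_j)$ into $\rho_jZ^{N_j}/(1+\rho_jZ^{N_j})$.

Among the indices with nonconstant $P_j$, choose one with $N_j$ maximal. Over $K_{\ell-1}(\sqrt{-1})$, its term has a pole at

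$$Z_0=\rho_j^{-1/N_j}e^{\pi\sqrt{-1}/N_j}.$$

Suppose another such term has a pole at $Z_0$. Comparing arguments gives $N_i=N_j$, and comparing moduli gives $\rho_i=\rho_j$. Then $n_i=n_j$ and $U_i=U_j$, which is excluded. So the pole cannot cancel, and no relation exists.

**Positive margin.** Suppose that $\delta>0$ and that $1$ and the entries of $h^{\ell-1}$ are independent over $\mathbb R$. Then the entries of $u^\ell$ are nonconstant and distinct up to sign. By the first assertion, $1$ and the entries of $h^\ell$ are independent. Induction from $h^0=x$ shows that the parameter is active. □

### Step B. Control One Layer along a Curve

Steps B–D prove the following statement. Here $\operatorname{ord}$ is the lowest power of $t$ whose coefficient is not identically zero on $\mathcal S$.

**Proposition 1.** *Let $\theta(t)$ and $\xi(t)$ be analytic near $0$, with $\theta(0)$ active and $\xi(0)\ne0$. Suppose that $\delta(\theta(t))\ge ct^\tau$ for small $t>0$, where $c,\tau>0$. Then $\operatorname{ord}\dot f\le(2w-1)\Delta_D\,\tau$.*

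Expand all quantities in $t$, as elements of the field of formal Laurent series $\mathcal M((t))$. Put $v=\operatorname{ord}/\tau$. For a vector, $v$ is the minimum over its entries. The margin hypothesis gives

$$v(W^{\ell+1}_{\cdot j})\le1,\qquad v\big((W^\ell_{i\cdot},b^\ell_i)\pm(W^\ell_{j\cdot},b^\ell_j)\big)\le1\quad(i\ne j).\tag{4}$$

We may reverse the sign of a unit, negate its outgoing column, and add the old column to the next biases. This invertible linear change of parameters preserves $f$ and (4). We may therefore assume that pre-activations in one layer which agree up to sign at $t=0$ are equal there. Call the resulting classes of units *clusters*.

Let $K_\ell$ be the fields of Step A for $\theta(0)$. By Taylor expansion and (3), both $u^\ell_j$ and $\dot u^\ell_j$ lie in $K_{\ell-1}[[t]]$. Define

$$\mathcal O=\mathcal M[[t]],\qquad\mathcal V_\ell=\operatorname{span}_{\mathbb R((t))}\{1,\text{ entries of }h^\ell\},\qquad\Gamma_\ell=\max_{i\ne j}v(u_i^\ell-u_j^\ell).$$

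Fix a hidden layer $\ell$ and a real number $\Delta\ge\Gamma_\ell$. We study expressions

$$g=a_0+\sum_{j=1}^w\big(a_j\varphi(u_j^\ell)+y_j\varphi'(u_j^\ell)\big),\qquad a_j\in\mathbb R((t)),\quad y_j\in K_{\ell-1}((t)).\tag{5}$$

Say that the coefficients have **level $R$** if, for all indices,

$$v(a_j)\ge R,\qquad v(y_j)\ge R+\Delta,\qquad y_j\in\mathcal V_{\ell-1}+\{y:v(y)\ge R+2\Delta\}.\tag{6}$$

This property is preserved under addition and under lowering $R$.

**Lemma 2.** *Suppose that $v(g)\ge E$ for a real number $E$.*

1. *If all $y_j$ vanish, then $v(a_j)\ge E-(w-1)\Delta$ for all $j$.*
2. *The coefficients always have level $E-(2w-1)\Delta$.*
3. *They have level $E-(2w-2)\Delta$ if some $y_j$ vanishes, or if the layer has more than one cluster.*

*Proof.* **Step B.1. Pass to moments.** For a cluster $\mathcal C$ with limiting pre-activation $U_{\mathcal C}$, put $z_j=u_j^\ell-U_{\mathcal C}$ and

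$$\Lambda_{\mathcal C}(P)=\sum_{j\in\mathcal C}\big(a_jP(z_j)+y_jP'(z_j)\big).$$

Each $z_j$ has positive order. Taylor's formula gives the $t$-adically convergent expansion

$$g=a_0+\sum_{\mathcal C}\sum_{n\ge0}\frac{\Lambda_{\mathcal C}(Z^n)}{n!}\,\varphi^{(n)}(U_{\mathcal C}).$$

Consider the lowest power of $t$ that occurs in $a_0$ or in any $\Lambda_{\mathcal C}(Z^n)$. Its coefficient in $g$ is a finite nontrivial combination of the functions in Lemma 1, so it is nonzero. Consequently,

$$v(a_0)\ge E,\qquad v(\Lambda_{\mathcal C}(P))\ge E\quad\text{for all }P\in\mathcal O[Z].\tag{7}$$

**Step B.2. Interpolate.** Fix a cluster and drop its subscript. Let $n_j=2$ if $y_j\ne0$, and $n_j=1$ otherwise. Put

$$N=\sum_{j\in\mathcal C}n_j,\qquad Q_j(Z)=\prod_{i\in\mathcal C\setminus\{j\}}(Z-z_i)^{n_i}.$$

Then $v(Q_j(z_j))\le(N-n_j)\Delta$, and

$$\Lambda\big((Z-z_j)Q_j\big)=y_jQ_j(z_j),\qquad\Lambda(Q_j)=Q_j(z_j)\Big(a_j+y_j\sum_{i\in\mathcal C\setminus\{j\}}\frac{n_i}{z_j-z_i}\Big).$$

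With (7), these identities give

$$v(y_j)\ge E-(N-2)\Delta,\qquad v(a_j)\ge E-(N-1)\Delta.\tag{8}$$

If all $y_j$ vanish, then $N\le w$, which proves part 1. If there are several clusters, then $N\le2w-2$ in each. In that case (8) gives level $E-(2w-2)\Delta$, taking the $\mathcal V_{\ell-1}$ component in (6) to be zero.

**Step B.3. Use that the $a_j$ do not depend on the state.** It remains to treat a single cluster of size $w\ge2$. We claim that

$$y_j\in\mathcal V_{\ell-1}+\{y:v(y)\ge E-(N-3)\Delta\}.\tag{9}$$

Together, (8) and (9) give level $E-(N-1)\Delta$. This proves parts 2 and 3, because $N\le2w$ always, and $N\le2w-1$ if some $y_j$ vanishes.

To prove (9), assume $y_j\ne0$, so that $N\ge3$. Note that every difference $z_i-z_j=u_i^\ell-u_j^\ell$ lies in $\mathcal V_{\ell-1}$. If all other $y_i$ vanish, then (9) follows from (7) and

$$\Lambda(Z-z_j)=y_j+\sum_ia_i(z_i-z_j).$$

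Otherwise, choose $i\ne j$ with $y_i\ne0$, and put $s=z_i-z_j$. Let a rotation field $\partial$ act on series coefficient by coefficient. It does not decrease $v$, and it annihilates every $a_q$. Define

$$L(Z)=\partial z_j+(Z-z_j)\frac{\partial s}{s}\in\mathcal O[Z],\qquad e_q=\partial z_q-L(z_q).$$

Then $e_i=e_j=0$.

Let $H=Q_j/(Z-z_i)$, and choose $P\in\mathcal O[Z]$ with $P'=H$. Let $P^\partial$ be obtained by applying $\partial$ to the coefficients of $P$. The product and chain rules give

$$\partial\big(\Lambda(P)\big)-\Lambda(P^\partial)-\Lambda(LH)=\sum_q\Big[\Big(a_qe_q+\partial y_q-y_q\frac{\partial s}{s}\Big)H(z_q)+y_qe_qH'(z_q)\Big].$$

By (7), the left side has $v\ge E$.

On the right, $H(z_q)=0$ for every $q\ne j$. The product $y_qe_qH'(z_q)$ vanishes for $q\in\{i,j\}$ because $e_q=0$. For any other $q$, it vanishes because either $y_q=0$ or $z_q$ is a double root of $H$. The right side is therefore $s\,\partial(y_j/s)\,H(z_j)$.

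Since $v(H(z_j))\le(N-3)\Delta$, every rotation field satisfies

$$v\big(\partial(y_j/s)\big)\ge E-(N-3)\Delta-v(s).$$

All coefficients of $y_j/s$ below this threshold are thus real constants. Collect these terms into $\alpha\in\mathbb R((t))$. Then $\alpha s\in\mathcal V_{\ell-1}$ and $v(y_j-\alpha s)\ge E-(N-3)\Delta$, which is (9). □

Step B.3 was suggested by the local rigidity of rational differentials with a single zero and prescribed residues (Gendron & Tahar, 2022).

### Step C. Propagate Collisions Forward

The functions $1,x_1,\dots,x_d$ are linearly independent on $\mathcal S$, so (4) gives $\Gamma_1\le1$. Applying Lemma 2(1) to $u_i^{\ell+1}-u_j^{\ell+1}$ and using (4) gives

$$\Gamma_{\ell+1}\le1+(w-1)\Gamma_\ell\qquad(\ell<D).\tag{10}$$

In particular, every $\Gamma_\ell$ is finite.

**Lemma 3.** *Suppose that layer $\ell<D$ is a single cluster and that $\Gamma_{\ell+1}>1$. Then there are columns $i\ne i'$ and $\lambda\in\mathbb R((t))^w$ with*

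$$v(\lambda)\ge-1,\qquad\sum_r\lambda_rW^{\ell+1}_{ri}=1,\qquad\sum_r\lambda_rW^{\ell+1}_{ri'}=0.$$

*Proof.* Let $U$ be the limiting pre-activation of layer $\ell$. Choose $r\ne r'$ with $v(u_r^{\ell+1}-u_{r'}^{\ell+1})>1$.

By (4), the difference of their biases and weight rows has $v\le1$. Let $(\bar b,\bar W)\ne0$ be its leading coefficient. The coefficient of the same power of $t$ in $u_r^{\ell+1}-u_{r'}^{\ell+1}$ is $\bar b+(\sum_j\bar W_j)\varphi(U)$, and it must vanish. Since $U$ is nonconstant, we get $\bar b=0$, $\sum_j\bar W_j=0$ and $\bar W\ne0$.

The entries of $W_{r\cdot}^{\ell+1}(0)$ have a nonzero sum, because unit $r$ is nonconstant at $t=0$. This row is therefore linearly independent of $\bar W$. It follows that some $2\times2$ submatrix of $W^{\ell+1}$ on rows $r,r'$ has a determinant with $v\le1$. A row of its inverse, extended by zeros, is the required $\lambda$. □

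### Step D. Propagate the Perturbation Backward

We prove the following by induction on $L=0,\dots,D$.

> **$(\mathrm S_L)$** If $E$ is real and $v(\dot u^{L+1})\ge E$, then $v(\dot W^\ell,\dot b^\ell)\ge E-(2w-1)\Delta_L$ for all $\ell\le L+1$.

The case $L=0$ follows from the independence of $1,x_1,\dots,x_d$.

Let $L\ge1$, and let $\ell_0\le L$ be the largest index with $\Gamma_{\ell_0}\le1$. For $\ell_0\le\ell\le L$, set $d_\ell=\Delta_{\ell-\ell_0+1}$. By (10), $\Gamma_\ell\le d_\ell$. Put

$$R=E-(2w-1)d_L.$$

We show by downward induction, for $\ell=L,\dots,\ell_0$ and all $j$, that

$$\begin{aligned}
&v(\dot W^{\ell+1},\dot b^{\ell+1})\ge R,\\
&v(\dot u_j^\ell)\ge R+d_\ell-1,\\
&\dot u_j^\ell\in\mathcal V_{\ell-1}+\{y:v(y)\ge R+2d_\ell-1\}.
\end{aligned}\tag{11}$$

**Step D.1. The top layer.** By (3), each $\dot u_r^{L+1}$ has the form (5), with $y_j=W_{rj}^{L+1}\dot u_j^L$. Lemma 2(2), with $\Delta=d_L$, gives level $R$. This contains the first line of (11).

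For each $j$, use (4) to choose $r$ with $v(W_{rj}^{L+1})\le1$. Dividing $y_j$ by this entry gives the other two lines.

**Step D.2. A lower layer.** Assume (11) at $\ell+1$, where $\ell\ge\ell_0$. Write $\Delta=d_\ell$, so that $d_{\ell+1}=1+(w-1)\Delta$. The last two lines of (11) give a decomposition $\dot u_r^{\ell+1}=p_r+g_r$ with

$$p_r\in\mathcal V_\ell,\qquad v(p_r)\ge R+(w-1)\Delta,\qquad v(g_r)\ge R+1+(2w-2)\Delta.$$

By Lemma 2(1), the coefficients of $p_r$ have $v\ge R$.

By (3), $g_r$ has the form (5) with $y_j=W_{rj}^{\ell+1}\dot u_j^\ell$. Its $a$-coefficients are $(\dot b_r^{\ell+1},\dot W_{r\cdot}^{\ell+1})$ minus the coefficients of $p_r$. We claim that the coefficients of $g_r$ have level $R$.

If layer $\ell$ has several clusters, this follows from Lemma 2(3). Otherwise Lemma 3 applies, because $\Gamma_{\ell+1}>1$ by the choice of $\ell_0$. Put $g_*=\sum_q\lambda_qg_q$, and split

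$$g_r=W_{ri}^{\ell+1}g_*+\big(g_r-W_{ri}^{\ell+1}g_*\big).$$

Both summands have the form (5) and satisfy $v\ge R+(2w-2)\Delta$. The first has $y_{i'}=0$, and the second has $y_i=0$. By Lemma 2(3), both have level $R$, which proves the claim.

Adding back the coefficients of $p_r$ gives the first line of (11) at $\ell$. Dividing by a suitable entry of each column, as in Step D.1, gives the other two.

**Step D.3. Close the induction.** Since $d_{\ell_0}=1$, (11) gives $v(\dot u^{\ell_0})\ge R$. By $(\mathrm S_{\ell_0-1})$, the components of $\xi$ in layers $1,\dots,\ell_0$ satisfy

$$v\ge E-(2w-1)\big(\Delta_{L-\ell_0+1}+\Delta_{\ell_0-1}\big)\ge E-(2w-1)\Delta_L.$$

The last inequality uses $\Delta_{a+b}=\Delta_a+(w-1)^a\Delta_b\ge\Delta_a+\Delta_b$. The remaining layers are covered by the first line of (11). This proves $(\mathrm S_L)$.

Since $v(\xi)=0$, statement $(\mathrm S_D)$ gives $v(\dot f)\le(2w-1)\Delta_D$. This is Proposition 1. □

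### Step E. Complete the Proof

Set $\dot f_0=0$. The conditional second moment of $\xi^\top\psi$ at a state $x$ is

$$\operatorname{Var}_{a\sim\pi_\theta}(\dot f_a)=\sum_{a<a'}\pi_\theta(a\mid x)\,\pi_\theta(a'\mid x)\,(\dot f_a-\dot f_{a'})^2.$$

Action probabilities are bounded below on $\mathcal K\times\mathcal S$. Keeping the terms with $a=0$, we obtain a constant $c_0>0$ such that

$$c_0\,I(\theta,\xi)\le\xi^\top F(\theta)\xi\le\sup_x\|\dot f(x)\|^2,\qquad I(\theta,\xi):=\int\|\dot f\|^2\,d\nu_0.\tag{12}$$

The upper bound needs no assumption. The function $I$ is analytic, because its integrand is jointly analytic and $\mathcal S$ is compact.

Consider an analytic curve along which $n=\operatorname{ord}\dot f$ is finite. The leading coefficient of $\dot f$ is a nonzero analytic function, so it is nonzero $\nu_0$-almost everywhere. Hence

$$I\asymp t^{2n},\qquad\sup_x\|\dot f(x)\|^2=O(t^{2n}).\tag{13}$$

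Suppose that no bound $I\ge c\,\delta^\kappa$ holds for all $\theta\in\mathcal K$ and unit $\xi$. Then the set

$$\mathcal B=\{(\theta,\xi,e):\ \|\xi\|^2=1,\ e>0,\ I(\theta,\xi)<e\,\delta(\theta)^\kappa\}$$

has a limit point $(\theta_*,\xi_*,0)$ with $\theta_*\in\mathcal K$. The function $\delta^2$ is a minimum of finitely many quadratic forms, and $\kappa$ is even. So $\mathcal B$ is defined by finitely many analytic conditions, and Fact 2 gives a curve in $\mathcal B$ issuing from this point.

Along the curve, $\delta(\theta(t))$ is positive for small $t>0$. Thus $\delta(\theta(t))\asymp t^{\tau_0}$ for some finite $\tau_0\ge0$. Applying Proposition 1 with every $\tau>\tau_0$ gives $2\operatorname{ord}\dot f\le\kappa\tau_0$.

By (13), the ratio $I/\delta^\kappa$ is then bounded below by a positive constant. This contradicts $I/\delta^\kappa<e(t)\to0$. Together with (12), this proves Theorem 1. □

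## C Theoretical Proof of Theorem 2

**Step A. Check the margin.** We have $\sum_j\beta_j=0$ and $\|\beta\|_1=1$, so $\|\beta\|_2\ge w^{-1/2}$. The three quantities in Definition 1 are bounded as follows.

- Distinct rows of a hidden layer differ by at least $\eta w^{-3/2}$. Adjacent rows of the first layer differ by exactly $\eta/w$.
- Each hidden row has at most $w$ nonzero entries, and they sum to at least $1$. So each row, and each sum of two rows, has norm at least $w^{-1/2}$.
- Each outgoing column contains an entry equal to $1/w$ or $1$.

This proves the bounds on $\delta(\theta_\eta)$. For $\eta>0$, activity follows from Lemma 1. For $\eta=0$, every hidden pre-activation is a strictly increasing function of $x_1$.

**Step B. Bound the spacings.** On the strip $|\operatorname{Im}z|\le1$ we have $|\varphi(z)|\le1$. Cauchy's estimate gives $|\varphi^{(n)}|\le n!$ on $\mathbb R$. By the mean value theorem for finite differences,

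$$\Big|\sum_j\beta_j\varphi(u+jg)\Big|\le(w-1)!\,|g|^{w-1}\le(w|g|)^{w-1}.$$

Let $S_\ell=w\sup_x|g_\ell(x)|$. By (2), $S_1=\eta$ and $S_{\ell+1}\le\eta S_\ell^{w-1}$. Hence $S_D\le\eta^{\Delta_D}$.

**Step C. Exhibit a nearly null direction.** The divided difference of a smooth function $\Phi$ at the doubled nodes $0,0,1,1,\dots,w-1,w-1$ has the form

$$\sum_j\big(A_j\Phi(j)+B_j\Phi'(j)\big).$$

It equals $\Phi^{(2w-1)}(s)/(2w-1)!$ for some $s\in[0,w-1]$. The residue formula for divided differences gives

$$A_0=\frac{d}{dz}\prod_{i=1}^{w-1}(z-i)^{-2}\bigg|_{z=0}=\frac{2\sum_{i=1}^{w-1}1/i}{((w-1)!)^2}\ge w^{-(2w-1)}.$$

Choose $\dot W^{D+1}_{1j}=A_j$. Choose $\dot W^D$ so that $\dot u_j^D=B_jg_D$, which is possible because $g_D$ is linear in $h^{D-1}$. Set all other components of $\xi$ to zero.

By (3), $\dot f_1$ is the divided difference above for $\Phi(s)=\varphi(u_0^D+sg_D)$, and the other logits do not move. Therefore

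$$\|\dot f\|\le|g_D|^{2w-1}\le w^{-(2w-1)}\eta^{\kappa/2}\le\|\xi\|\,\eta^{\kappa/2}.$$

The upper bound in (12) gives $\lambda_{\min}(F(\theta_\eta))\le\eta^\kappa$. □

**The frozen readout of Remark 2.** Keep the hidden layers (2), and let the output weights be fixed nonzero numbers $c_j$. Move only $W^D$, with $\dot W^D_{j\cdot}=(\beta_j/c_j)\beta^\top$. This direction does not depend on $\eta$, and

$$\dot f=\frac{wg_D}{\eta}\sum_j\beta_j\varphi'(u_0^D+jg_D)=O\big(|g_D|^w/\eta\big)=O\big(\eta^{w\Delta_D-1}\big).$$

Squaring gives the exponent $2w\Delta_D-2$.

## D Theoretical Proof of Theorem 3

We first show that the supremum norm of a score function is controlled by its $L^2$ norm, with no loss near the singular set.

**Lemma 4.** *Under Assumption 1, for every compact $\mathcal K$ there is $C_1$ such that*

$$\|\xi^\top\psi\|_\infty^2\le C_1\,\xi^\top F(\theta)\xi\qquad\text{for all }\theta\in\mathcal K\text{ and all }\xi.$$

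*Proof.* We have $|\xi^\top\psi|\le2\|\dot f\|$. By (12), it suffices to bound $\|\dot f(x)\|^2$ by a constant times $I(\theta,\xi)$.

If no such bound holds, then the set

$$\{(\theta,\xi,x,e):\ \|\xi\|^2=\|x\|^2=1,\ I(\theta,\xi)<e\,\|\dot f(x)\|^2\}$$

has a limit point with $e=0$. Take a curve as in Fact 2. The strict inequality shows that $\dot f$ is not identically zero along it, so its order is finite. Then (13) contradicts $e(t)\to0$. □

Below, $\|\cdot\|_2$ applied to a function denotes the norm of $L^2(\nu_\theta)$, and $\lambda=\lambda_{\min}(F(\theta))$.

**Step A. Bound the Pareto gap.** Differentiating $G_\mu$ gives $-\nabla G_\mu=Z\sum_iq_i\nabla J_i$, where $q$ is a probability vector and $Z\ge\min_ip_i$. Write

$$\sum_iq_i\mathrm{Adv}_i=\omega^\top\psi+e,\qquad\|e\|_\infty\le\varepsilon(\theta).$$

By the first identity in (1),

$$\|\omega^\top\psi\|_2^2\le\frac{1-\gamma}{Z}\,\|\omega\|\,\|\nabla G_\mu\|+\varepsilon(\theta)\,\|\omega^\top\psi\|_2.$$

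Since $\|\omega\|\le\lambda^{-1/2}\|\omega^\top\psi\|_2$, this yields

$$\|\omega^\top\psi\|_2\le\varepsilon(\theta)+\frac{(1-\gamma)\|\nabla G_\mu\|}{Z\sqrt\lambda}.$$

A minimum is at most a weighted average. The second identity in (1) and Lemma 4 therefore give

$$(1-\gamma)\,\mathrm{Gap}(\theta)\le\Big\|\sum_iq_i\mathrm{Adv}_i\Big\|_\infty\le\varepsilon(\theta)+\sqrt{C_1}\,\|\omega^\top\psi\|_2.$$

Substituting $\lambda\ge c\,\delta^\kappa$ proves the first inequality of part (a).

**Step B. Bound the effect of damping.** Let $\omega_i=(1-\gamma)F^{-1}\nabla J_i$. The function $\omega_i^\top\psi$ is an orthogonal projection of $\mathrm{Adv}_i$, so its $L^2$ norm is at most $1/(1-\gamma)$.

Damping changes $\omega_i$ by $-\sigma(F+\sigma I)^{-1}\omega_i$. Diagonalizing $F$ shows that the fitted function changes by at most $\sigma/(\lambda(1-\gamma))$ in $L^2(\nu_\theta)$. By Lemma 4, it changes by at most $\sqrt{C_1}$ times this amount at every point. The triangle inequality in $L^2(\nu_{\pi_i^*})$ and Theorem 1 complete part (a).

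**Step C. Construct the matching instance.** Let $k=1$, and let every transition be uniform on $\mathcal S$. Assumption 1 holds, and all policies have the same state marginal.

Work at $\theta_\eta$ with $\eta>0$. By Theorems 1 and 2, $0<\lambda\le\eta^\kappa$. Let $\xi$ be a unit eigenvector for $\lambda$, and put

$$\zeta=\frac{\xi^\top\psi}{\|\xi^\top\psi\|_\infty},\qquad\chi(x,a)=a-\pi_{\theta_\eta}(1\mid x).$$

The function $\chi$ is the component of $\psi$ for the output bias. Lemma 4, applied to the compact family $\{\theta_\eta\}$, gives $\mathbb E\zeta^2\ge1/C_1$ uniformly in $\eta$. Moreover,

$$\|\mathbb E[\zeta\psi]\|=\frac{\lambda}{\|\xi^\top\psi\|_\infty}\le\sqrt\lambda,\qquad\text{and so}\qquad|\mathbb E[\zeta\chi]|\le\sqrt\lambda.\tag{14}$$

Define the rewards

$$r_1=\tfrac12+\tfrac14(\zeta+\chi),\qquad r_2=\tfrac12+\tfrac14(\zeta-\chi).$$

Both take values in $[0,1]$ and have conditional mean $\frac12$ under $\pi_{\theta_\eta}$. Hence $J_1=J_2$, and the advantages are $\frac14(\zeta\pm\chi)$. They lie in the span of the scores, so $\varepsilon(\theta_\eta)=\epsilon_{\rm bias}(\theta_\eta,0)=0$.

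*The gradient is small.* By (1),

$$\nabla G_\mu=-\tfrac14(\nabla J_1+\nabla J_2)=-\frac{\mathbb E[\zeta\psi]}{8(1-\gamma)}.$$

The stated bound follows from (14).

*The gap is large.* The function $\pi'=\pi_{\theta_\eta}(1+\zeta)$ is a policy. By (1) and (14), it improves both objectives by at least

$$\frac{1/C_1-\sqrt\lambda}{4(1-\gamma)}.$$

For small $\eta$, this is bounded below by a positive constant.

*Damping creates a constant error.* Because $\xi$ is an eigenvector, the two residuals in the definition of $\epsilon_{\rm bias}(\theta_\eta,\sigma)$ sum to

$$\frac{\sigma}{2(\sigma+\lambda)}\,\zeta.$$

If $\sigma\ge\eta^\kappa\ge\lambda$, then one of them has second moment at least $1/(64C_1)$ under $\nu_{\theta_\eta}$.

With two actions, each residual is $\chi$ times a function of the state. Since $0\le f_1\le w$, we have $\varphi(-w)\le|\chi|\le1$. All policies have the same state marginal, so this residual has second moment at least $\varphi(-w)^2/(64C_1)$ under every policy, including $\pi_i^*$.

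Finally, $\delta(\theta_\eta)\asymp\eta$. Letting $\eta\to0$, with $\sigma=\eta^\kappa$ for the damping bound, shows that neither exponent in part (a) can be lowered. □
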